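\documentclass[a4paper]{article}
\usepackage{amsfonts,amsmath,amssymb,indentfirst,mathrsfs,hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{condition}{Condition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\F}{\mathcal{F}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\sgn}{\operatorname{sgn}}

\begin{document}

\title{FBSDEs with Gaussian Noise and the Failure of Global Solvability for Fractional Brownian Motion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Additive Brownian noise makes an FBSDE with bounded Lipschitz coefficients uniquely solvable on every time interval. The functional differential equations of Liang, Lyons and Qian allow one to pose the same problem for a noise which is not a semimartingale. We show that the theorem fails for fractional Brownian motion, in its own filtration, for every Hurst index $H\neq1/2$. There are bounded coefficients, continuous in time and smooth in space, for which no solution exists from any initial point. There are also Lipschitz coefficients with bounded forward drift for which every initial point gives uncountably many solutions. We then consider moving averages of a finite-dimensional Brownian motion, in the filtration of that Brownian motion. All Lipschitz FBSDEs with bounded forward drift and no dependence on $Z$ are well posed if and only if the kernel has a constant right inverse, in which case the noise has an independent Brownian summand. Finally, for $H<1/2$ all these equations are well posed in a suitable larger filtration, so the property is not determined by the law of the noise.
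\end{abstract}

\section{Introduction}

Forward backward stochastic differential equations (FBSDEs) are the characteristics of quasilinear parabolic systems. With Lipschitz coefficients they can be solved on short time intervals, as Antonelli \cite{Antonelli} showed. On long intervals the characteristics may cross, and well-posedness may be lost. A basic theorem of the subject says that nondegenerate Brownian noise prevents this when the data are bounded. It is due to Ma et al \cite{MPY} for smooth coefficients and to Delarue \cite{Delarue} for Lipschitz coefficients. Liang et al \cite{LLQ} rely on this effect to solve a class of quadratic BSDE systems, and it is also the reason why a common noise can restore uniqueness in mean field games \cite{Foguen}.

For forward equations, Brownian motion is only one of many regularizing noises. Fractional Brownian motion $B^H$ is another, and its effect becomes stronger as $H$ decreases. We refer to Nualart and Ouknine \cite{NO}, to Catellier and Gubinelli \cite{CG} and, for distribution dependent drifts, to Galeati et al \cite{GHM}. In this paper we ask which noises regularize forward backward equations.

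The functional approach of \cite{LLQ0} and \cite{LLQ} gives the question a precise meaning, since it needs neither a Markov property nor a stochastic integral against the noise. Let $(\Omega,\F,\F_t,\mathbf{P})$ satisfy the usual conditions, and write $E_t=E[\,\cdot\,|\F_t]$. Let $N$ be a progressively measurable process in $R^d$ with $\sup_{t\leq T}E|N_t|^2<\infty$. We consider
\begin{equation}\label{FBSDE}
\left\{
\begin{array}{l}
X_t=x+\displaystyle\int_0^tf(s,X_s,Y_s)ds+N_t,\\[+0.3cm]
dY_t=-h(t,X_t,Y_t)dt+dM_t,\qquad Y_T=\phi(X_T),
\end{array}\right.
\end{equation}
where $M$ is an unknown martingale. In a Brownian filtration $dM_t=Z_tdB_t$. Taking the two finite variation parts as the unknowns, we obtain the functional differential equation
\begin{equation}\label{FDE}
A_t=\int_0^tf(s,X_s,Y_s)ds,\qquad V_t=\int_0^th(s,X_s,Y_s)ds,
\end{equation}
in which $X_t=x+A_t+N_t$, and $Y$ is the c\`adl\`ag version of $E_t[\phi(X_T)+V_T]-V_t$.

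\begin{condition}\label{Cond1}
The coefficients $f:[0,T]\times R^d\times R^n\to R^d$, $h:[0,T]\times R^d\times R^n\to R^n$ and $\phi:R^d\to R^n$ are Borel measurable and $C_1$-Lipschitz in $(x,y)$. Moreover $|f|\leq C_1$ and $|h(t,0,0)|\leq C_1$.
\end{condition}

\begin{definition}
A solution to FBSDE (\ref{FBSDE}) is a continuous adapted pair $(A,V)$ which satisfies (\ref{FDE}) and $E\sup_t|V_t|^2<\infty$. The noise $N$, together with its filtration, is called regularizing on $[0,T]$ if there is exactly one solution for every $n$, every $x$, and all coefficients satisfying Condition \ref{Cond1} with some $C_1$.
\end{definition}

Recall that a fractional Brownian motion has the representation
\begin{equation}\label{fBm}
B^H_u=\int_0^uK(u,r)dB_r,
\end{equation}
where $K$ is the Molchan-Golosov kernel and $B$ is a Brownian motion which generates the same filtration as $B^H$. Our first main result is the following.

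\begin{theorem}\label{ThmfBm}
Let $d=1$, $T>0$ and $N=B^H$, where $H\in(0,1)$ and $H\neq1/2$.

(1) There are bounded continuous coefficients with $n=3$, having bounded derivatives of all orders in $(x,y)$, with the following property. For every $x\in R$, and on every filtered probability space on which $B$ is a Brownian motion, FBSDE (\ref{FBSDE}) has no solution with continuous $Y$. In particular it has no solution in the filtration of $B^H$.

(2) There are coefficients with $n=3$, satisfying Condition \ref{Cond1}, such that for every $x\in R$ FBSDE (\ref{FBSDE}) has uncountably many solutions in the filtration of $B^H$.
\end{theorem}

\begin{remark}
The coefficients in (1) satisfy the hypotheses of \cite{Delarue}, so with Brownian noise they give a unique solution. Weak solutions in the sense of \cite{LLQ} have a continuous backward component, and they are excluded as well. In (2) the driver $h$ has linear growth and the coefficients are discontinuous in time.
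\end{remark}

The feature of Brownian motion which does give global solvability is described by the next condition.

\begin{condition}\label{Cond2}
We have $N=W+N'$ and $\F_t=\F^W_t\vee\F'_t$ up to null sets, where $\{\F'_t\}$ is a filtration independent of $W$, and $N'$ is progressively measurable for $\{\F'_t\}$. The process $W$ is continuous, centred and Gaussian, with independent increments and covariance matrix $\int_0^t\Sigma(s)ds$. For each $T'<T$ there is $c(T')>0$ such that $\Sigma\geq c(T')I$ on $[0,T']$.
\end{condition}

\begin{theorem}\label{ThmPos}
Under Condition \ref{Cond2}, the noise $N$ is regularizing on $[0,T]$.
\end{theorem}

This is a conditional form of the classical theorem, and its proof follows classical lines. Our second main result is that among moving averages there are no other regularizing noises.

\begin{theorem}\label{ThmMA}
Let $B$ be an $m$-dimensional Brownian motion independent of $\F_0$, and let $\F_t=\F_0\vee\F^B_t$. Let
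$$N_t=N^0_t+\int_0^tk(t-s)dB_s,$$
where $k\in L^2([0,T];R^{d\times m})$, and $N^0$ is a $\mathcal{B}([0,T])\otimes\F_0$-measurable process bounded in $L^2$. Then $N$ is regularizing on $[0,T]$ if and only if there is a constant matrix $Q\in R^{m\times d}$ such that
\begin{equation}\label{RightInv}
k(u)Q=I,\ \ \ \text{for a.e.}\ u\in[0,T].
\end{equation}
\end{theorem}

For $d=m=1$ the kernel must therefore be a nonzero constant. This rules out, for $H\neq1/2$, the Riemann-Liouville process and the two-sided fractional Brownian motion observed together with its past. It also rules out the Ornstein-Uhlenbeck noise $k(u)=\exp(-u)$, although the law of that noise is equivalent to Wiener measure.

Two consequences of Theorem \ref{ThmPos} show what Theorem \ref{ThmfBm} depends on.

\begin{corollary}\label{Cor}
Let $d=1$ and $T>0$.

(1) Suppose Condition \ref{Cond1} holds and, as in \cite{LLQ}, $f$ and $h$ do not depend on $x$. Then for every $H\in(0,1)$, FBSDE (\ref{FBSDE}) with $N=B^H$ has a unique solution in the filtration of $B^H$.

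(2) For $H<1/2$ there is a filtered probability space with an adapted fractional Brownian motion of index $H$ which is regularizing on $[0,T]$.
\end{corollary}

\begin{remark}
Our coefficients never depend on $Z$. This strengthens the negative statements, but it restricts the positive ones in comparison with \cite{Delarue} and \cite{LLQ}.
\end{remark}

Let us mention the closest earlier work. Casserini and Liang \cite{CL} extended the functional approach to fully coupled systems. Ma et al \cite{MWZZ} and Hu et al \cite{HRT} gave sufficient conditions for global solvability with random and path-dependent coefficients. These conditions bear on the coefficients and do not use a smoothing effect of the noise. Buckdahn and Jing \cite{BJ} solved by contraction a particular mean field FBSDE with additive fractional noise. The fractional BSDEs of Hu and Peng \cite{HP09} contain a divergence integral against $B^H$, and are different from (\ref{FBSDE}). FBSDEs which have weak but no strong solutions arise in path-dependent control problems, see Wang and Zhang \cite{WZ}. We know of no earlier result which decides whether fractional noise gives global solvability.

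We now explain the idea of Theorem \ref{ThmfBm} informally. Suppose that $Y$ depends on the future of $X$ only through $\int X_u\pi(du)$, where $\pi$ is a signed measure of mass one. The relevant state $\eta_t$ is $x+A_t$ plus the forecast of $\int N_u\pi(du)$, and
$$d\eta_t=f\,dt+\sigma(t)dB_t,\qquad\sigma(t)=\int K(u,t)\pi(du).$$
(Forecasts of a Volterra process are used as state variables by Viens and Zhang \cite{VZ}.) For Brownian motion $\sigma=1$ whatever $\pi$ is. For $H\neq1/2$ we can choose $\pi$ such that $\sigma(t_0)=0$. With $f=\beta(t)y$ we then meet a Burgers equation whose viscosity vanishes at $t_0$, and a shock forms at that instant. If $\beta$ changes sign at $t_0$, trajectories enter the shock with intermediate values of $Y$, but they can leave it only with extreme values. Hence $Y$ would have to jump.

With bounded coefficients our construction gives a whole continuum of such averages. The state is then infinite-dimensional, and the drift and the noise are only nearly parallel. The rigorous proof has three steps. The first is an approximate Girsanov's transformation, which gives well-posedness strictly after $t_0$. The second uses a control problem to restrict the possible values of $Y_{t_0}$. The third shows that $Y$ moves too little before $t_0$ to reach these values.

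In Section 2 we prove Theorem \ref{ThmPos}. The three steps are carried out in Section 3. We apply them to fractional Brownian motion in Section 4, and to moving averages in Section 5.

\section{Brownian components and existence}
\subsection{Functional approach on short intervals}

The following lemma is the contraction argument of \cite{Antonelli} and \cite{LLQ}, in the conditional form that we need.

\begin{lemma}\label{Local}
Let $F(s,a,y)$ and $G(s,a,y)$ be progressively measurable and $C_1$-Lipschitz in $(a,y)$, with $F(\cdot,0,0)$ and $G(\cdot,0,0)$ in $L^2(ds\otimes\mathbf{P})$. Let $g$ be an $\F_{t'}$-measurable $\ell$-Lipschitz function with $g(0)\in L^2$. If
$$0\leq t'-t\leq\frac{1}{4C_1(2\ell+3)},$$
then for each $\xi\in L^2(\F_t)$ the equation
$$A_s=\xi+\int_t^sF(r,A_r,Y_r)dr,\qquad V_s=\int_t^sG(r,A_r,Y_r)dr,$$
with $Y_s=E_s[g(A_{t'})+V_{t'}]-V_s$, has a unique square integrable solution on $[t,t']$. It is the limit of the Picard iteration. If $(\bar\xi,\bar g)$ is another such pair, and $\sup_a|g(a)-\bar g(a)|\leq\zeta$ with $\zeta\in L^2(\F_t)$, then
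\begin{equation}\label{Stab}
|Y_t-\bar Y_t|\leq(4\ell+8)(|\xi-\bar\xi|+\zeta),\ \ \ a.s.
\end{equation}
\end{lemma}

\begin{proof}
Write $\|\cdot\|_t^2=E_t\sup_{[t,t']}|\cdot|^2$, and for two inputs put $S=\|A-\bar A\|_t+\|V-\bar V\|_t$. By Doob's inequality,
$$\|A-\bar A\|_t+\|Y-\bar Y\|_t\leq(2\ell+3)S+2\zeta.$$
The corresponding distance between the two outputs is therefore at most $|\xi-\bar\xi|+S/2+\zeta$. For equal data this gives a contraction for the norm $(ES^2)^{1/2}$. For two solutions it gives $S\leq2(|\xi-\bar\xi|+\zeta)$, and (\ref{Stab}) follows.
\end{proof}

\subsection{Extension to the global solution}

We use a classical gradient bound, in which the Lipschitz constant of the drift does not appear.

\begin{lemma}\label{Grad}
Let $W$ be as in Condition \ref{Cond2}, and let $t\leq s\leq T'<T$. Let $b(r,z)$ be deterministic, Borel, bounded by $C_1$ and uniformly Lipschitz in $z$. Let $\xi^{t,z}$ solve $d\xi_r=b(r,\xi_r)dr+dW_r$ with $\xi_t=z$. Then for every Lipschitz $\varphi$,
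$$|E\varphi(\xi_s^{t,z})-E\varphi(\xi_s^{t,\bar z})|\leq C_2\Lip(\varphi)|z-\bar z|,$$
where $C_2$ depends only on $C_1$, $T$ and $c(T')$.
\end{lemma}

\begin{proof}
We may take $\varphi$ real-valued, and mollify $b$ and $\varphi$ in $z$. The function $w(t,z)=E\varphi(\xi_s^{t,z})$ has a bounded gradient and satisfies Duhamel's formula
$$w(t,z)=E\varphi(z+W_s-W_t)+\int_t^sE\left[(b\cdot\nabla w)(r,z+W_r-W_t)\right]dr.$$
Differentiating the Gaussian density in the last term, we obtain
$$\|\nabla w(t)\|_\infty\leq\Lip(\varphi)+\int_t^s\frac{C_1\|\nabla w(r)\|_\infty}{\sqrt{c(T')(r-t)}}\,dr.$$
The singular Gronwall inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ThmPos}]
Put $\tilde X=X-N'$. We call $t$ good if for all $s\in[t,T]$ there are $\F'_s$-measurable random functions $u_s$, with a common deterministic Lipschitz constant, such that the following holds. For each $\xi\in L^2(\F_s)$ the equation on $[s,T]$ with $\tilde X_s=\xi$ has a unique solution, and $Y_s=u_s(\xi)$. Let $\ell_t$ be the least such constant. The time $T$ is good, with $u_T=\phi(\cdot+N'_T)$.

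If $t'$ is good, then so is every earlier $t$ within the distance given by Lemma \ref{Local} for $\ell=\ell_{t'}$. Indeed, we apply that lemma with $g(a)=u_{t'}(a+W_{t'}-W_t)$ and paste at $t'$, which gives existence and uniqueness. When $\xi=z$ is deterministic, the Picard iterates are adapted to
$$\F'_s\vee\sigma(W_r-W_t:t\leq r\leq s),$$
because this filtration is independent of $\F_t^W$. Hence $u_t(z):=Y_t$ is $\F'_t$-measurable. By (\ref{Stab}), $u_t$ has a Lipschitz version. Comparing a general $\xi$ with all rational $z$ in (\ref{Stab}), we get $Y_t=u_t(\xi)$.

Fix a good $T'<T$. It remains to bound $\ell_t$ uniformly over the good times $t\leq T'$. Let $\tilde X^z$ be the solution started from $z$ at time $t$. For $j\geq1$ let $[s]$ be the last point of $t+2^{-j}\{0,1,2,\dots\}$ not exceeding $s$, and put
$$b^j(s,z)=f(s,z+N'_s,u_{[s]}(z)).$$
These drifts are bounded by $C_1$ and Lipschitz uniformly in $j$, and
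$$|b^j(s,\tilde X_s^z)-f(s,X_s,Y_s)|\leq C_1\left(\ell_t|\tilde X^z_s-\tilde X^z_{[s]}|+|Y_s-Y_{[s]}|\right)\to0$$
for a.e. $s$. By Gronwall's inequality, the difference between $\tilde X^z$ and the solution with drift $b^j$ tends to zero boundedly. Conditionally on $\F'_T$, the drift $b^j$ is deterministic and $W$ keeps its law. So Lemma \ref{Grad} gives
$$\left|E[\varphi(\tilde X^z_s)-\varphi(\tilde X^{\bar z}_s)|\F'_T]\right|\leq C_2\Lip(\varphi)|z-\bar z|$$
for $s\leq T'$ and every $\F'_T$-measurable Lipschitz $\varphi$. We insert this in
$$u_t(z)=E\left[u_{T'}(\tilde X^z_{T'})|\F'_t\right]+\int_t^{T'}E\left[h(s,\tilde X^z_s+N'_s,u_s(\tilde X^z_s))|\F'_t\right]ds.$$
Taking $C_2\geq1$, we obtain $\ell_t\leq C_2\ell_{T'}+C_1C_2\int_t^{T'}(1+\ell_s)ds$. Gronwall's inequality gives the uniform bound, and the time $0$ is reached in finitely many steps.
\end{proof}

\section{Degenerate forecasts and nonexistence}
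\subsection{A model equation}

Let $\X$ be a separable Hilbert space and let $e\in\X$ be a unit vector. We use the Hilbert-Schmidt norm for linear maps from $R^m$ to $\X$.

\begin{condition}\label{Cond3}
The function $\Gamma:\X\to R$ is even and differentiable. Its gradient is bounded by $3$ and is $3$-Lipschitz. Moreover $\Gamma(e)\geq\Gamma(0)+1$.
\end{condition}

Put $\rho=1/12$. Fix once and for all an increasing $C^1$ bijection $\tau_0:[-1,1]\to[-\rho,1]$ such that $\tau_0(u)=\sgn(u)|u|^{5/4}$ near $0$, and such that $\tau_0'$ vanishes exactly at $-1$, $0$ and $1$. For $t_\pm=t_0\pm\delta$ define
\begin{equation}\label{beta}
\tau(t)=\tau_0\left(\frac{t-t_0}{\delta}\right),\qquad\beta(t)=\sgn(t-t_0)\tau'(t),\ \ \ \text{for}\ t\in[t_-,t_+],
\end{equation}
and $\beta=0$ elsewhere. The function $\beta$ is continuous. Let $B$ be an $m$-dimensional $\F_t$-Brownian motion, and let $\varsigma(t):R^m\to\X$ be deterministic linear maps, Borel in $t$. On $[t_-,t_+]$ we consider
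\begin{equation}\label{Model0}
d\Theta_t=\beta(t)Y_te\,dt+\varsigma(t)dB_t,\qquad Y_t=E_t\langle\nabla\Gamma(\Theta_{t_+}),e\rangle,
\end{equation}
with $\Theta_{t_-}\in L^2(\F_{t_-};\X)$.

\begin{proposition}\label{Key}
There is an absolute constant $\varepsilon_0>0$ with the following property. Suppose Condition \ref{Cond3} holds, and

(a) $\|\varsigma(t)\|\leq\varepsilon_0\delta^{-3/2}|t-t_0|$ on $[t_-,t_+]$;

(b) $\|\varsigma(t)v_0(t)-e\|\leq\varepsilon_0$ on $(t_0,t_+]$, for some locally bounded Borel function $v_0:(t_0,t_+]\to R^m$.

\noindent Then every solution to (\ref{Model0}) with continuous $Y$ satisfies $\|\Theta_{t_-}\|\geq\varepsilon_0$, a.s.
\end{proposition}

We prove the proposition in the clock $r=\tau(t)$, keeping the names of the processes and of the filtration. The new Brownian motion is $\int\sqrt{\tau'}dB$, and we set $\sigma(r)=\varsigma(t)/\sqrt{\tau'(t)}$ and $v(r)=\sqrt{\tau'(t)}v_0(t)$. In this section $M$ denotes $\int\sigma dB$. The equation becomes
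\begin{equation}\label{Model}
d\Theta_r=\sgn(r)Y_re\,dr+dM_r,\qquad Y_r=E_r\langle\nabla\Gamma(\Theta_1),e\rangle,
\end{equation}
for $r\in[-\rho,1]$. Note that $|Y|\leq3$. Since $|\tau_0(u)|/|u|^{5/4}$ is bounded away from zero, (a) and (b) give
\begin{equation}\label{Small}
E\|M_r-M_0\|^2\leq\varepsilon^2|r|^{12/5},\qquad\|\sigma v-e\|\leq\varepsilon\ \ \text{a.e. on}\ (0,1],
\end{equation}
where $\varepsilon$ is an absolute multiple of $\varepsilon_0$. We assume $\varepsilon\leq1/24$. The letter $C$ stands for absolute constants.

\subsection{Approximate Girsanov's transformation}

When the noise acts in the direction of the drift, the drift can be removed by a change of measure, as in \cite{LLQ}. Here the two directions differ by $\varepsilon$. We use a coupling by change of measure \cite{ATW} which leaves a small remainder, in the spirit of Hairer and Mattingly \cite{HM}. The gradient structure of the equation allows us to absorb this remainder, with a restriction on $\varepsilon$ that does not depend on the size of $v$.

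\begin{lemma}\label{Field}
There is a continuous function $U:(0,1]\times\X\to[-3,3]$, Lipschitz in $\theta$ uniformly on each $[r,1]$ with $r>0$, such that the following holds. For $t>0$, equation (\ref{Model}) on $[t,1]$ has a unique solution from each $\Theta_t\in L^2(\F_t;\X)$, and $Y_s=U_s(\Theta_s)$. For the solution with $\Theta_t=\theta\in\X$, define
$$J_t(\theta)=E\left[\Gamma(\Theta_1)-\frac12\int_t^1Y_s^2ds\right].$$
Then $J_t$ is differentiable, and
\begin{equation}\label{Envelope}
\nabla J_t(\theta)=E\nabla\Gamma(\Theta_1),\qquad\langle\nabla J_t,e\rangle=U_t.
\end{equation}
\end{lemma}

\begin{proof}
Call $r>0$ good if there are uniformly Lipschitz functions $U_t$, for $t\in[r,1]$, with the stated existence and uniqueness property. The time $1$ is good. From a good time $t'$ we move backwards by Lemma \ref{Local}, with $F=y$, $G=0$, $\xi=0$ and
$$g(a)=U_{t'}(\Theta_t+ae+M_{t'}-M_t).$$
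For deterministic $\Theta_t=\theta$, the iterates depend only on the increments of $B$ after $t$, so $U_t(\theta):=Y_t$ is deterministic. By (\ref{Stab}) and separability, $U_t$ is Lipschitz and $Y_t=U_t(\Theta_t)$ also for random $\Theta_t$. The length of the step depends only on the Lipschitz constant. It therefore suffices, for a good $r$, to prove (\ref{Envelope}) on $[r,1]$ and to bound
$$L=1\vee\sup_{r\leq t\leq1}\Lip(U_t)$$
in terms of $\bar v=\sup_{[r,1]}|v|$ alone.

The identity $U_t(\theta)=EU_{t'}(\Theta_{t'})$ shows that $U$ is continuous in $t$. Every solution satisfies the Lipschitz equation
\begin{equation}\label{Closed}
d\Theta_s=U_s(\Theta_s)e\,ds+dM_s,
\end{equation}
so it is a Markov process whose law is determined by its starting point.

We first prove (\ref{Envelope}). For solutions from $\theta$ and $\bar\theta$ at time $t$, both $\bar\Theta-\Theta$ and $\bar Y-Y$ are uniformly $O(\|\bar\theta-\theta\|)$ by (\ref{Closed}). Up to $O(\|\bar\theta-\theta\|^2)$, the difference $J_t(\bar\theta)-J_t(\theta)$ thus equals
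$$E\left[\langle\nabla\Gamma(\Theta_1),\bar\theta-\theta\rangle+\int_t^1(Y_1-Y_s)(\bar Y_s-Y_s)ds\right].$$
The integral has mean zero because $Y$ is a martingale. This gives (\ref{Envelope}).

Next we show that the direction $e$ controls all other directions. Let $\ell_t$ be the Lipschitz constant of $U_t$ along the lines parallel to $e$. If $\bar\theta=\theta+ae$ with $a>0$, then $\bar\Theta_s-\Theta_s=\Delta_se$ with $|\dot\Delta_s|\leq L|\Delta_s|$. Hence $\Delta$ stays positive, and
$$E|\Delta_1|=E\Delta_1=a+(1-t)(U_t(\bar\theta)-U_t(\theta))\leq a(1+\ell_t).$$
By (\ref{Envelope}), the gradient of $\theta\mapsto(J_t(\theta+ae)-J_t(\theta))/a$ is bounded by $3(1+\ell_t)$. Letting $a\downarrow0$, we obtain
\begin{equation}\label{AllDir}
\Lip(U_t)\leq3(1+\ell_t).
\end{equation}

Finally we estimate $\ell_t$ when $t'=t+1/L\leq1$. Let $\Theta$ start from $\theta$. On $[t,t']$ let $\Theta'$ solve
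$$d\Theta'_s=U_s(\Theta'_s)e\,ds+\sigma(s)(dB_s-v(s)\psi_sds),\qquad\Theta'_t=\theta+ae,$$
where $\psi_s=U_s(\Theta'_s)-U_s(\Theta_s)+aL$. This is a Lipschitz equation, since $\sigma v$ is bounded. We have
$$\Theta'_s-\Theta_s=a(1-L(s-t))e+\int_t^s(e-\sigma(q)v(q))\psi_qdq.$$
Thus $S=\sup_s\|\Theta'_s-\Theta_s\|$ satisfies $S\leq a+\varepsilon(S+a)$, so $S\leq3a$. Consequently
$$|\psi|\leq4aL,\qquad\|\Theta'_{t'}-\Theta_{t'}\|\leq4\varepsilon a,\qquad\int_t^{t'}|v\psi|^2ds\leq16\bar v^2a^2L.$$
Let $\mathbf{P}'$ have the density $\mathscr{E}(\int_t^\cdot\psi v\cdot dB)_{t'}$. By Pinsker's inequality, this density is within $4\bar va\sqrt L$ of $1$ in $L^1$. Under $\mathbf{P}'$ the process $\Theta'$ solves (\ref{Closed}) with a new Brownian motion, so $U_t(\theta+ae)=E^{\mathbf{P}'}U_{t'}(\Theta'_{t'})$. Comparing this with $U_t(\theta)=EU_{t'}(\Theta_{t'})$, we find
$$\ell_t\leq4\varepsilon L+12\bar v\sqrt L.$$
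For $t>1-1/L$, Gronwall's inequality in (\ref{Closed}) gives directly $\Lip(U_t)\leq3\exp(1)\leq9$. Together with (\ref{AllDir}), these two estimates yield
$$L\leq9+12\varepsilon L+36\bar v\sqrt L.$$
Since $12\varepsilon\leq1/2$, we conclude that $L\leq C(1+\bar v^2)$.
\end{proof}

\subsection{Martingale optimality after the degenerate time}

\begin{lemma}\label{Opt}
Let $r>0$, and let $\alpha$ be bounded and progressively measurable. Suppose $d\tilde\Theta_s=\alpha_se\,ds+dM_s$ on $[r,1]$, with $\tilde\Theta_r\in L^2(\F_r;\X)$. Then
$$J_s(\tilde\Theta_s)-\frac12\int_r^s\alpha_q^2dq$$
is a supermartingale, and it is a martingale along a solution to (\ref{Model}). Moreover, for all $\theta,\bar\theta\in\X$,
\begin{equation}\label{Semi}
\langle\nabla J_r(\bar\theta)-\nabla J_r(\theta),\bar\theta-\theta\rangle\geq-3\|\bar\theta-\theta\|^2.
\end{equation}
\end{lemma}

\begin{proof}
The martingale assertion is the Markov property of (\ref{Closed}). Let $L$ be a Lipschitz constant for $U$ on $[r,1]$. It is enough to check the supermartingale inequality between times $t<t'$ with $L(t'-t)\leq1$. Let $(\Theta,Y)$ be the solution from $\tilde\Theta_t$, so that $\tilde\Theta_{t'}=\Theta_{t'}+e\int_t^{t'}(\alpha-Y)ds$. By (\ref{Envelope}) and the Cauchy-Schwarz inequality,
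$$J_{t'}(\tilde\Theta_{t'})\leq J_{t'}(\Theta_{t'})+Y_{t'}\int_t^{t'}(\alpha_s-Y_s)ds+\frac12\int_t^{t'}(\alpha_s-Y_s)^2ds.$$
The last two terms have conditional mean $\frac12E_t\int_t^{t'}(\alpha_s^2-Y_s^2)ds$. The martingale assertion now gives the required inequality.

For (\ref{Semi}), let $(\Theta,Y)$ start from $\theta$, and use the control $\alpha=Y$ from $\bar\theta$. This gives
\begin{align*}
J_r(\bar\theta)&\geq E\left[\Gamma(\Theta_1+\bar\theta-\theta)-\frac12\int_r^1Y_s^2ds\right]\\
&\geq J_r(\theta)+\langle\nabla J_r(\theta),\bar\theta-\theta\rangle-\frac32\|\bar\theta-\theta\|^2.
\end{align*}
We add the same inequality with $\theta$ and $\bar\theta$ exchanged.
\end{proof}

Without noise, the optimal controls on $[0,1]$ would be the constants given by the Hopf-Lax formula. We measure the failure of a constant $y$ to be optimal by
$$D(\theta,y)=\sup_{z\in R}\left\{\Gamma(\theta+ze)-\frac{z^2}{2}\right\}-\left\{\Gamma(\theta+ye)-\frac{y^2}{2}\right\}.$$
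On $\X\times[-3,3]$ this function is $6$-Lipschitz in each variable.

\begin{lemma}\label{Gap}
Every solution to (\ref{Model}) satisfies $D(\Theta_0,Y_0)\leq C\sqrt\varepsilon$, a.s.
\end{lemma}

\begin{proof}
For $0<r<t\leq1$ put
$$j(\theta,y)=J_t(\theta+(t-r)ye)-\frac{t-r}{2}y^2,\qquad\hat Y=\frac1{t-r}\int_r^tY_sds.$$
The function $J_t$ is $3$-Lipschitz, and $E\|M_t-M_r\|\leq\varepsilon t^{6/5}$ by (\ref{Small}). Lemma \ref{Opt} with constant controls therefore gives
$$J_r(\theta)\geq\sup_zj(\theta,z)-3\varepsilon t^{6/5},\ \ \ \text{for all}\ \theta\in\X.$$
The martingale assertion of that lemma gives
$$J_r(\Theta_r)\leq E_r\left[j(\Theta_r,\hat Y)-\frac12\int_r^t(Y_s-\hat Y)^2ds\right]+3\varepsilon t^{6/5}.$$
Hence
\begin{equation}\label{Regret}
E_0\left[\sup_zj(\Theta_r,z)-j(\Theta_r,\hat Y)\right]+\frac12E_0\int_r^t(Y_s-\hat Y)^2ds\leq6\varepsilon t^{6/5},
\end{equation}
and both terms on the left are nonnegative.

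Take $r=t/8$. In the identity
$$\int_r^t(Y_s-\hat Y)^2ds=\frac1{t-r}\iint_{r<s<s'<t}(Y_{s'}-Y_s)^2ds\,ds'$$
we keep only $s\leq t/4$ and $s'\geq t/2$. Since $Y$ is a martingale, (\ref{Regret}) yields
$$E_0(Y_{t/2}-Y_{t/4})^2\leq192\,\varepsilon t^{1/5}.$$
We sum over $t=1,\frac12,\frac14,\dots$ and use the right-continuity of $Y$, to obtain $E_0(Y_{1/2}-Y_0)^2\leq C\varepsilon$.

Next take $t=1$ and let $r\downarrow0$ in (\ref{Regret}). Here $J_1=\Gamma$, and the supremum may be restricted to $|z|\leq6$. With $\hat Y=\int_0^1Y_sds$, Fatou's lemma gives
$$E_0D(\Theta_0,\hat Y)+\frac12E_0\int_0^1(Y_s-\hat Y)^2ds\leq6\varepsilon.$$
Averaging $(\hat Y-Y_0)^2\leq2(\hat Y-Y_s)^2+2(Y_s-Y_0)^2$ over $s\in[0,1/2]$, we get $E_0(\hat Y-Y_0)^2\leq C\varepsilon$. The Lipschitz property of $D$ finishes the proof.
\end{proof}

\subsection{Estimate before the degenerate time}

The next lemma is the only place where the continuity of $Y$ is used. Its starting point is the pairing of forward and backward variables that is familiar from the monotonicity method \cite{HP95}.

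\begin{lemma}\label{Before}
Every solution to (\ref{Model}) with continuous $Y$ satisfies
$$E_{-\rho}(Y_0-Y_{-\rho})^2\leq C\varepsilon,\ \ \ a.s.$$
\end{lemma}

\begin{proof}
Let $P_r=E_r\nabla\Gamma(\Theta_1)$, so that $\|P_r\|\leq3$ and $\langle P_r,e\rangle=Y_r$. For $r>0$ we have $P_r=\nabla J_r(\Theta_r)$, by (\ref{Envelope}) and the Markov property. Also $P_{1/i}\to P_0$ a.s. as $i\to\infty$. By (\ref{Semi}), there is a set of full measure such that for any two of its points $\omega$ and $\bar\omega$,
$$\langle P_0(\bar\omega)-P_0(\omega),\Theta_0(\bar\omega)-\Theta_0(\omega)\rangle\geq-3\|\Theta_0(\bar\omega)-\Theta_0(\omega)\|^2.$$
Now let $r\in[-\rho,0)$. Integrating against two copies of the conditional law of $(P_0,\Theta_0)$ given $\F_r$, we obtain
\begin{equation}\label{Cov}
E_r\langle P_0,\Theta_0-E_r\Theta_0\rangle\geq-3E_r\|\Theta_0-E_r\Theta_0\|^2.
\end{equation}
By (\ref{Model}),
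$$\Theta_0-E_r\Theta_0=-e\int_r^0(Y_s-Y_r)ds+M_0-M_r.$$
Put $I_r=\int_r^0E_r(Y_s-Y_r)^2ds$ and $m_r=\varepsilon|r|^{6/5}$. Since $E_r[Y_0(Y_s-Y_r)]=E_r(Y_s-Y_r)^2$, inequality (\ref{Cov}) implies
$$-I_r+3m_r\geq-6|r|I_r-6m_r^2.$$
As $6|r|\leq1/2$ and $m_r\leq1$, we have $I_r\leq18m_r$. The integrand of $I_r$ is increasing in $s$, so
$$E_r(Y_{r/2}-Y_r)^2\leq36\,\varepsilon|r|^{1/5}.$$
We sum over $r=-\rho2^{-i}$, $i\geq0$, and use $Y_{0-}=Y_0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{Key}]
Write $\theta=\Theta_{-\rho}$ and $y=Y_{-\rho}$. By Lemma \ref{Before} and (\ref{Small}),
$$E_{-\rho}\left[|Y_0-y|+\|\Theta_0-(\theta-\rho ye)\|\right]\leq C\sqrt\varepsilon.$$
With Lemma \ref{Gap} this gives
\begin{equation}\label{Upper}
D(-\rho ye,y)\leq C\sqrt\varepsilon+6\|\theta\|,\ \ \ a.s.
\end{equation}
We bound the left side from below in two ways. Since $\Gamma$ is even, the choice $z=-(1-2\rho)y$ shows that it is at least $2\rho(1-\rho)y^2$. Since $D(0,0)\geq1/2$ by Condition \ref{Cond3}, it is also at least $1/2-7|y|$. The larger of these two quantities is bounded below by an absolute constant $c_0>0$. We choose $\varepsilon_0$ so small that $\varepsilon\leq1/24$ and $C\sqrt\varepsilon+6\varepsilon_0\leq c_0$. Then (\ref{Upper}) gives $\|\theta\|\geq\varepsilon_0$.
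\end{proof}

\section{FBSDEs with fractional noise}

We need the following properties of the kernel in (\ref{fBm}) for $H\neq1/2$. They are read from its explicit formulas in \cite[Section 5.1.3]{Nualart}. The kernel is positive and smooth on $\{0<r<u\}$, and
\begin{equation}\label{dK}
\partial_uK(u,r)=c_H\left(\frac ur\right)^{H-1/2}(u-r)^{H-3/2},\qquad c_H\neq0.
\end{equation}
As $r\uparrow u$, $K(u,r)$ tends to $0$ if $H>1/2$ and to $\infty$ if $H<1/2$. For $T'<T$, the function $K(T,\cdot)$ is bounded away from zero on $(0,T']$.

From now on $\kappa$ is a smooth compactly supported function with $\kappa(y)=y$ on $[-3,3]$.

\begin{lemma}\label{Mass}
Let $H\neq1/2$ and $t>0$. Let $\pi$ be a finite signed measure on $[t,T]$ such that $\int K(u,r)\pi(du)=0$ for a.e. $r\in(0,t)$. Then $\pi([t,T])=0$.
\end{lemma}

\begin{proof}
The variable $\int B^H_u\pi(du)$ is orthogonal to $B^H_r$ for $r\leq t$. By the formula for the covariance of $B^H$,
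$$\pi([t,T])\,r^{2H}=\int\left((u-r)^{2H}-u^{2H}\right)\pi(du).$$
The right side is analytic at $r=0$, whereas $r^{2H}$ is not.
\end{proof}

\subsection{Nonexistence}

In this subsection we prove Theorem \ref{ThmfBm} (1). Fix $s_0\in(0,T)$. The ratio $K(T,r)/K(s_0,r)$ tends to $0$ or $\infty$ as $r\uparrow s_0$, so its derivative is nonzero at some $t_0\in(0,s_0)$. For $s\in[s_0,T)$ and $0<r<s_0$ define
$$\nu(s)=-\frac{K(T,t_0)}{K(s,t_0)},\qquad\gamma(s)=1+\nu(s),\qquad\varsigma(s,r)=\nu(s)K(s,r)+K(T,r).$$
By (\ref{dK}), $\gamma(s_0)\neq0$. Since $\varsigma(s,t_0)=0$ for all $s$, we can write
$$\varsigma(s,r)=(r-t_0)w(s,r)$$
with $w$ continuous. The choice of $t_0$ means that $w(s_0,t_0)\neq0$.

Let $\delta>0$ be so small that $0<t_-<t_+<s_0$ and $s_0+\delta<T$. Let $\mu(ds)=\alpha(s)ds$ be a probability measure with a smooth density supported in $(s_0,s_0+\delta)$. We take
$$\X=L^2(\mu),\qquad e=\frac{\gamma}{\|\gamma\|},\qquad\Gamma(\theta)=-3\int\cos\theta(s)\,\mu(ds),$$
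so that $\nabla\Gamma(\theta)=3\sin\theta$. As $\delta\to0$, the function $e$ converges to $\sgn\gamma(s_0)$ uniformly on $[s_0,s_0+\delta]$. Since $3(1-\cos1)>1$, Condition \ref{Cond3} holds for small $\delta$. Hypothesis (a) of Proposition \ref{Key} holds for small $\delta$, with $\varsigma(t)=\varsigma(\cdot,t)$, because $w$ is locally bounded. So does hypothesis (b), with
$$v_0(t)=\frac{\sgn\gamma(s_0)}{(t-t_0)w(s_0,t_0)}.$$
We fix such a $\delta$, and let $\beta$ be given by (\ref{beta}).

For $s\in[s_0,s_0+\delta]$, the variable
$$\nu(s)B^H_s+B^H_T-\int_0^{t_+}\varsigma(s,r)dB_r$$
is centred, Gaussian and independent of $\F_{t_+}$. Its variance $q(s)$ is continuous in $s$. The coefficients are
\begin{equation*}
\left\{
\begin{array}{l}
f(t,x,y)=\beta(t)\kappa(y^1)/\|\gamma\|,\\[+0.2cm]
h^1(s,x,y)=3\alpha(s)e(s)\exp(q(s)/2)\left[\kappa(y^2)\sin(\nu(s)x)+\kappa(y^3)\cos(\nu(s)x)\right],\\[+0.2cm]
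h^2=h^3=0,\qquad\phi(x)=(0,\cos x,\sin x),
\end{array}\right.
\end{equation*}
where $h^1=0$ outside the support of $\alpha$. They have the regularity stated in the theorem.

Suppose there is a solution with continuous $Y$. Then $Y^2_s=E_s\cos X_T$ and $Y^3_s=E_s\sin X_T$, so the bracket in $h^1$ equals $E_s\sin(\nu(s)X_s+X_T)$. For $t\leq t_+$ define the $\X$-valued process
$$\Theta_t=(x+A_t)\gamma+\int_0^t\varsigma(\cdot,r)dB_r.$$
Since $A$ is constant after $t_+$, we have
$$E_{t_+}\sin(\nu(s)X_s+X_T)=\exp(-q(s)/2)\sin\Theta_{t_+}(s).$$
Therefore $Y^1_t=E_t\langle\nabla\Gamma(\Theta_{t_+}),e\rangle$ for $t\leq t_+$. In particular $|Y^1_t|\leq3$ there, and $(\Theta,Y^1)$ solves (\ref{Model0}). As $A_{t_-}=0$, Proposition \ref{Key} gives
\begin{equation}\label{Avoid}
\|x\gamma+\xi\|\geq\varepsilon_0\ \ a.s.,\qquad\text{where}\ \ \xi=\int_0^{t_-}\varsigma(\cdot,r)dB_r.
\end{equation}

The support of the centred Gaussian vector $\xi$ is the orthogonal complement of $\{g\in\X:\langle g,\xi\rangle=0\ a.s.\}$. For such a $g$, Lemma \ref{Mass} applies with $t=t_-$ to the measure
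$$\pi=g\nu\mu+\left(\int g\,d\mu\right)\delta_T,$$
whose total mass is $\langle g,\gamma\rangle$. So $\langle g,\gamma\rangle=0$, and $-x\gamma$ belongs to the support of $\xi$ for every $x$. This contradicts (\ref{Avoid}). In the filtration of $B^H$ all martingales are continuous, which gives the last assertion of Theorem \ref{ThmfBm} (1).

\subsection{Nonuniqueness}

We now prove Theorem \ref{ThmfBm} (2). This time we let a whole interval of values of $Y$ pass through one point, and we offer more than one way to leave that point.

Let $t_i=iT/5$. The functions $1$, $K(\cdot,t_2)$ and $\partial_rK(\cdot,t_2)$ are linearly independent on $(t_4,T)$. Indeed, by (\ref{dK}), the derivatives of the last two are not proportional. So there is $a\in C_c^\infty(t_4,T)$ with $\int a(u)du=1$ such that $\sigma(t)=\int a(u)K(u,t)du$ satisfies
\begin{equation}\label{Double}
\sigma(t)=O(|t-t_2|^2),\ \ \ \text{for}\ t\in[t_1,t_4].
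\end{equation}

Choose a smooth nondecreasing function $\chi$ which vanishes on $[-1,1]$ and has $\chi'=1$ outside $[-2,2]$. Choose a smooth function $\Phi$ which is the identity outside $[-1,1]$, maps $[-1,1]$ onto itself, and takes each value in $(-\frac12,\frac12)$ at least twice. For $t\in[t_1,t_3]$ put
$$\Lambda(t,p)=|t-t_2|\,p+\chi(p),$$
and for $t\neq t_2$ put
$$\lambda(t,p)=\frac{\sigma(t)}{\partial_p\Lambda(t,p)},\qquad b(t,p)=\frac{\sgn(t-t_2)(\kappa(p)-p)-\frac12\chi''(p)\lambda(t,p)^2}{\partial_p\Lambda(t,p)}.$$
We have $\partial_p\Lambda\geq|t-t_2|$ everywhere, and $\partial_p\Lambda=|t-t_2|+1$ where $\kappa(p)\neq p$. By (\ref{Double}), $\lambda$ is bounded, and both $\lambda$ and $b$ are Lipschitz in $p$ uniformly in $t$. Also $b=0$ for $|p|\leq1$. By It\^o's formula, every solution to
\begin{equation}\label{pSDE}
dp_t=b(t,p_t)dt+\lambda(t,p_t)dB_t
\end{equation}
satisfies
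\begin{equation}\label{LamSDE}
d\Lambda(t,p_t)=\sgn(t-t_2)\kappa(p_t)dt+\sigma(t)dB_t.
\end{equation}

Let $g_2$ be the inverse of $\Lambda(t_3,\cdot)$, let $g_1=\Phi\circ g_2$, and let $\zeta(t)=(t_4-t)/(t_4-t_3)$. The functions $g_i$ are smooth and affine near $\pm\infty$. We take $\phi=0$, $h^3(t,x,y)=a(t)x$, and
\begin{equation*}
\begin{array}{ll}
\text{on}\ (t_1,t_2):&f=-\kappa(y^1),\quad h^1=-b(t,y^1);\\[+0.2cm]
\text{on}\ (t_2,t_3):&f=\kappa(y^2),\quad h^1=-(\Phi'b+\frac12\Phi''\lambda^2)(t,y^2),\quad h^2=-b(t,y^2);\\[+0.2cm]
\text{on}\ (t_3,t_4):&h^i=-\zeta'(t)g_i(y^3)-\frac12\zeta(t)\sigma(t)^2g_i''(y^3),\ \ \text{for}\ i=1,2.
\end{array}
\end{equation*}
All values not listed are zero. These coefficients satisfy Condition \ref{Cond1}.

We construct the solutions forwards. Let $A=0$ on $[0,t_1]$, and write $\eta_t=x+A_t+\int_0^t\sigma dB$. Let $p$ solve (\ref{pSDE}) on $[t_1,t_2]$, with $\Lambda(t_1,p_{t_1})=\eta_{t_1}$. Let $\tilde p$ solve (\ref{pSDE}) on $[t_2,t_3]$, from any $\F_{t_2}$-measurable initial value such that
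\begin{equation}\label{Choice}
\Phi(\tilde p_{t_2})=p_{t_2}.
\end{equation}
Define $dA_t=-\kappa(p_t)dt$ on $[t_1,t_2]$, $dA_t=\kappa(\tilde p_t)dt$ on $[t_2,t_3]$, and keep $A$ constant afterwards. By the choice of $\Phi$ we have $\chi(\tilde p_{t_2})=\chi(p_{t_2})$. Hence (\ref{LamSDE}) gives $\eta_t=\Lambda(t,p_t)$ on $[t_1,t_2]$ and $\eta_t=\Lambda(t,\tilde p_t)$ on $[t_2,t_3]$.

Put $X=x+A+B^H$ and $Y^3_t=E_t\int_t^Ta(u)X_udu$. Then $Y^3=\eta$ on $[t_3,t_4]$. Further put
\begin{equation*}
(Y^1_t,Y^2_t)=\left\{
\begin{array}{ll}
(E_tp_{t_1},\,E_t\tilde p_{t_2})&\text{for}\ 0\leq t\leq t_1;\\[+0.1cm]
(p_t,\,E_t\tilde p_{t_2})&\text{for}\ t_1\leq t\leq t_2;\\[+0.1cm]
(\Phi(\tilde p_t),\,\tilde p_t)&\text{for}\ t_2\leq t\leq t_3;\\[+0.1cm]
\zeta(t)(g_1(\eta_t),\,g_2(\eta_t))&\text{for}\ t_3\leq t\leq t_4;\\[+0.1cm]
(0,0)&\text{for}\ t_4\leq t\leq T.
\end{array}\right.
\end{equation*}
The pieces agree at the junctions. By It\^o's formula, $Y+\int_0^\cdot h(s,X_s,Y_s)ds$ is a square integrable martingale. So every choice in (\ref{Choice}) gives a solution to FBSDE (\ref{FBSDE}), and different choices give different values of $Y^2_{t_2}$.

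It remains to show that there are many choices. By Lemma \ref{Mass}, $\eta_{t_1}$ is a nondegenerate Gaussian variable. Hence $\mathbf{P}(|p_{t_1}|<1/4)>0$ for every $x$. While $|p_t|\leq1$, equation (\ref{pSDE}) reads $dp_t=\sigma(t)|t-t_2|^{-1}dB_t$, and this integrand is bounded and deterministic. It follows that $\mathbf{P}(|p_{t_2}|<1/2)>0$. We may take the largest root of (\ref{Choice}) on any $\F_{t_2}$-measurable subset of this event, and the smallest root elsewhere. Since $\F_{t_2}$ has no atoms, we obtain uncountably many solutions. This completes the proof of Theorem \ref{ThmfBm}.

\subsection{Two well-posed cases}

\begin{proof}[Proof of Corollary \ref{Cor}]
(1) When $f$ and $h$ do not depend on $x$, the noise enters (\ref{FDE}) only through $N_T$. We may therefore replace $B^H$ by $W_t=\int_0^tK(T,r)dB_r$, with $K=1$ if $H=1/2$. This process generates the same filtration and satisfies Condition \ref{Cond2} with $N'=0$. Theorem \ref{ThmPos} applies.

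(2) Let $\varphi$ be a step function on $[0,T]$, with Fourier transform $\hat\varphi$. We have $|\hat\varphi|^2\leq T\|\varphi\|_2^2$ and $\int|\hat\varphi|^2=2\pi\|\varphi\|_2^2$. Since $H<1/2$, the spectral representation of $B^H$ gives, with some $c>0$,
$$E\left(\int\varphi\,dB^H\right)^2=c\int_R|\hat\varphi(z)|^2|z|^{1-2H}dz\geq c\,(2\pi-2)T^{2H-1}\|\varphi\|_2^2,$$
where we discarded the frequencies $|z|\leq1/T$. So for some $c'>0$ the function $E[B^H_sB^H_t]-c'(s\wedge t)$ is a covariance on $[0,T]$.

Let $N'$ be a centred Gaussian process with this covariance. It has a continuous version by Kolmogorov's criterion, and we let $\{\F'_t\}$ be its usual filtration. Let $W$ be an independent Brownian motion with variance $c't$. The filtration $\F^W_t\vee\F'_t$ is right-continuous, because conditional expectations of products factorize. The process $W+N'$ is a fractional Brownian motion of index $H$, and it satisfies Condition \ref{Cond2}.
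\end{proof}

\section{Regularizing moving averages}

In this section we prove Theorem \ref{ThmMA}. The superscript $^*$ stands for transposition.

Suppose first that (\ref{RightInv}) holds. Then $Q$ has rank $d$. The process $W=(Q^*Q)^{-1}Q^*B$ is a Brownian motion with nondegenerate covariance, and it is independent of $B'=B-QW$. We have
$$N_t=W_t+N^0_t+\int_0^tk(t-s)dB'_s.$$
So Condition \ref{Cond2} holds with $\F'_t=\F_0\vee\F_t^{B'}$, and $N$ is regularizing by Theorem \ref{ThmPos}.

Suppose now that (\ref{RightInv}) holds for no $Q$. Then there is $a\in C_c^\infty((0,T);R^d)$ such that
$$\int a(u)^*k(u)du=0,\qquad\bar a:=\int a(u)du\neq0.$$
Otherwise the linear map $a\mapsto\int a^*$ would factor through $a\mapsto\int a^*k$, and the matrix of the factorization would satisfy (\ref{RightInv}). Choose $t_*>0$ such that $a$ is supported in $[2t_*,T-2t_*]$. For $t\in[0,3t_*]$ put
$$\sigma(t)=\int_0^Ta(u+t-t_*)^*k(u)du.$$
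This function is smooth, and $\sigma(t_*)=0$.

Let $\beta$ be a bounded Borel function supported in an interval $[t_-,t_+]\subset[0,2t_*]$, to be chosen below. We take $n=2$, $\phi=0$ and
$$f=\beta(t)\kappa(y^1)\frac{\bar a}{|\bar a|^2},\qquad h^1=c\,1_{[2t_*,3t_*]}(t)\sin y^2,\qquad h^2=a(t-t_*)^*x,$$
where the constant $c$ is determined by
$$c\int_{2t_*}^{3t_*}\exp\left(-\frac12\int_{t_+}^s|\sigma(r)|^2dr\right)ds=3.$$
Condition \ref{Cond1} is satisfied. For $t\leq3t_*$ define
$$\Theta_t=\bar a^*(x+A_t)+\int_0^Ta(u-t_*)^*N^0_udu+\int_0^t\sigma(r)dB_r.$$
By the stochastic Fubini theorem, the equation for $Y^2$ gives $Y^2=\Theta$ on $[t_+,3t_*]$. The equation for $Y^1$ then gives $Y^1_{t_+}=3\sin\Theta_{t_+}$. Thus the solutions to FBSDE (\ref{FBSDE}) correspond one to one to the solutions of
\begin{equation}\label{Scalar}
d\Theta_t=\beta(t)Y^1_tdt+\sigma(t)dB_t,\qquad Y^1_t=3E_t\sin\Theta_{t_+},\ \ \ \text{for}\ t\in[t_-,t_+].
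\end{equation}
The initial value is $\Theta_{t_-}=\bar a^*x+\xi$, where the real random variable $\xi$ does not depend on $x$. Since $\bar a\neq0$, we can choose $x$ such that $0$ lies in the support of $\Theta_{t_-}$. There are two cases.

Suppose $\sigma$ vanishes on $[t_*,2t_*]$. We take this interval as $[t_-,t_+]$, with $\beta=1/t_*$ on it. Each $\F_{t_-}$-measurable root $y$ of $y=3\sin(\Theta_{t_-}+y)$ gives a solution to (\ref{Scalar}) with $Y^1=y$. When $|\Theta_{t_-}|$ is small, there is a root in $[1,3]$ and another in $[-3,-1]$. So the largest and the smallest root give different solutions, and uniqueness fails.

Suppose instead that $\sigma(t')\neq0$ for some $t'\in(t_*,2t_*]$. Let $t_0\geq t_*$ be the last zero of $\sigma$ before $t'$, and let $\beta$ be given by (\ref{beta}) with $0<t_-<t_+\leq t'$. Then (\ref{Scalar}) is the model equation (\ref{Model0}) with $\X=R$, $e=1$ and $\Gamma=-3\cos$. Hypothesis (a) of Proposition \ref{Key} holds for small $\delta$, because $\sigma$ is smooth and $\sigma(t_0)=0$. Hypothesis (b) holds with $v_0=\sigma^*/|\sigma|^2$. All martingales of the filtration $\F_0\vee\F^B_t$ are continuous, so a solution would satisfy $|\Theta_{t_-}|\geq\varepsilon_0$, a.s. This contradicts the choice of $x$, and existence fails.

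In both cases $N$ is not regularizing on $[0,T]$, and Theorem \ref{ThmMA} is proved.

\end{document}
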